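# The empirical checkerboard copula as a local average: a simple proof of strong consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dependence measure $\zeta_1$ quantifies how strongly one random variable depends on another. Junker, Griessenberger and Trutschnig proved that its empirical checkerboard estimator with resolution $\lfloor n^s\rfloor$, $0<s<\frac12$, is strongly consistent for every continuous bivariate distribution. We give a short, self-contained proof, based on writing the conditional distribution functions of the empirical checkerboard as weighted averages over the sample. The proof needs no convergence rate for empirical copulas, no approximation theorem for checkerboards and no comparison of metrics. It works for all $0<s<1$, including the value $s=\frac12$ used in the R package *qad*. A small addition shows that a sequence of resolutions $N(n)$ gives strong consistency for all copulas if and only if $N(n)\to\infty$ and $N(n)/n\to0$.

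## 1 Introduction

Dependence has a direction: $X$ may determine $Y$ while $Y$ says little about $X$. The copula-based measure $\zeta_1$ of [1] detects this asymmetry by comparing conditional with unconditional distributions. Junker, Griessenberger and Trutschnig [2] estimate it by aggregating the empirical copula $A_n$ to a checkerboard $\mathscr{CB}_N(A_n)$ of resolution $N=\lfloor n^s\rfloor$. Their main result (Theorems 4.9 and 4.10 in Supporting information 1 of [2]) says that, for $s\in(0,\frac12)$ and every underlying copula $A$, this checkerboard converges to $A$ almost surely in the metric $D_1$. Consequently its $\zeta_1$-value converges to $\zeta_1(A)$.

The proof in [2] passes through the checkerboard $\mathscr{CB}_N(A)$ of the true copula and has three ingredients:

1. inequalities bounding the $D_1$-distance of two checkerboards by $2N$ times the uniform distance $d_\infty$ of the copulas they come from;
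2. the iterated logarithm rate for $d_\infty(A_n,A)$, taken from [3];
3. the convergence of $\mathscr{CB}_N(A)$ to $A$ in $D_1$, which goes back to [4].

Later work keeps this plan. The shortest version we know obtains the first ingredient from a pointwise bound on Markov kernels [5, inequality (2.7)] and the third from almost everywhere differentiation [6, Theorem 3.2]. It even yields weak convergence of almost all conditional distributions, see [7, Section 4]. A multivariate extension is given in [8], and rates for Lipschitz kernels are derived in [9]. Since $d_\infty(A_n,A)$ is in general of order $n^{-1/2}$, the plan cannot reach $s=\frac12$. Consistency for $s\geq\frac12$ was left open in [2], and we are not aware of an earlier answer.

Our proof uses none of the three ingredients. One formula (Lemma 3.3) exhibits the Markov kernel of $\mathscr{CB}_N(A_n)$ as a local average of the data, which we compare directly with the kernel of $A$. The tools are the univariate Glivenko–Cantelli theorem, the strong law of large numbers, Hoeffding's inequality and the density of continuous functions in $L^1$.

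The way we handle the local average is classical in nonparametric regression. Splitting the error into noise and bias, and treating the bias by continuous approximation, is the method of Stone [10]. For histograms on data-dependent partitions, conditions like those of Section 5 appear in Lugosi and Nobel [11]. What we add is the observation that the empirical checkerboard, although built from ranks in both coordinates, fits this method particularly well: every observation has total weight exactly $1/n$. No result of [10] or [11] is used.

Section 2 fixes notation, and Section 3 derives the formula for the kernel. Section 4 proves consistency. Section 5, which is not needed for the theorem of [2], determines all admissible resolutions.

## 2 Notation and preliminaries

We write $\lambda$ for Lebesgue measure and $\|\cdot\|$ for the norm of $L^1([0,1]^2)$. Integrals without limits are taken over $(0,1]$. For a copula $A$, let $\mu_A$ be the corresponding doubly stochastic measure and $K_A$ a version of its Markov kernel, so that $\mu_A(E\times F)=\int_E K_A(x,F)\,dx$ for Borel sets $E,F$ (see [12] for background). We abbreviate

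$$\kappa_A(x,y):=K_A(x,[0,y]).$$

This function is measurable in $x$ and right-continuous in $y$, hence jointly measurable. If $\mu_A$ has a density, $\kappa_A$ is obtained by integrating the density in its second argument. With $\Pi(x,y)=xy$, the metric $D_1$ and the dependence measure $\zeta_1$ of [1] are

$$D_1(A,B):=\|\kappa_A-\kappa_B\|,\qquad \zeta_1(A):=3D_1(A,\Pi).$$

We use Hoeffding's inequality [13, Theorem 2] in the following form. If $Z_1,\dots,Z_n$ are independent with values in $[0,1]$, and $c_1,\dots,c_n$ are real numbers with $\sum_i c_i^2\le\gamma$ for some $\gamma>0$, then for every $\varepsilon>0$

$$\mathbf P\Big(\Big|\sum_{i=1}^n c_i(Z_i-\mathbf EZ_i)\Big|\ge\varepsilon\Big)\le 2e^{-2\varepsilon^2/\gamma}.\tag{1}$$

## 3 Empirical checkerboard copulas

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent observations from a continuous distribution function with marginals $F,G$ and copula $A$. The pairs $(F(X_i),G(Y_i))$ have distribution $\mu_A$. Almost surely they have no ties, and then they have the same ranks as the original pairs. Since the estimator depends only on ranks, **we assume from now on that $(X_i,Y_i)\sim\mu_A$**, and we discard the null event on which ties occur.

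Let $F_n,G_n$ be the empirical distribution functions of $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$. Suppressing $n$ in the notation, put

$$J_i:=\big(F_n(X_i)-\tfrac1n,\,F_n(X_i)\big],\qquad J_i':=\big(G_n(Y_i)-\tfrac1n,\,G_n(Y_i)\big],\qquad i=1,\dots,n.$$

Each of these two families partitions $(0,1]$. So do the *cells* $(\frac{j-1}N,\frac jN]$, $j=1,\dots,N$. We write $I(x)$ for the cell containing $x$. The next two definitions are those of [2].

**Definition 3.1.** The *empirical copula* $A_n$ spreads mass $\frac1n$ uniformly over each of the squares $J_i\times J_i'$.

**Definition 3.2.** The *$N$-checkerboard* $\mathscr{CB}_N(B)$ of a copula $B$ is the copula with density $(x,y)\mapsto N^2\mu_B(I(x)\times I(y))$.

To describe $\mathscr{CB}_N(A_n)$, define the weights

$$u_i(x):=N\lambda(J_i\cap I(x)),\qquad v_i(y):=N\lambda(J_i'\cap I(y)),$$

and set

$$\delta_n:=\frac1N+\frac1n+\sup_{t\in[0,1]}|F_n(t)-t|+\sup_{t\in[0,1]}|G_n(t)-t|.$$

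Notice that the $u_i$ depend on the sample only through $X_1,\dots,X_n$.

**Lemma 3.3.** *The weights satisfy*

$$0\le u_i\le\frac Nn,\qquad \sum_{i=1}^n u_i(x)=1,\qquad \int u_i(x)\,dx=\frac1n,\qquad u_i(x)=0\ \text{ if }\ |x-X_i|>\delta_n,\tag{2}$$

*and the same holds for $v_i$ with $Y_i$ in place of $X_i$. Moreover, $\kappa_n:=\kappa_{\mathscr{CB}_N(A_n)}$ is given by*

$$\kappa_n(x,y)=\sum_{i=1}^n u_i(x)V_i(y),\qquad\text{where }\ V_i(y):=n\int_0^y v_i(t)\,dt.\tag{3}$$

*Proof.* The first three properties hold because $\lambda(J_i)=\frac1n$ and because the $J_i$, as well as the cells, partition $(0,1]$. If $u_i(x)>0$, then $I(x)$ meets $J_i$. Hence $|x-F_n(X_i)|\le\frac1N+\frac1n$, and so $|x-X_i|\le\delta_n$. The same arguments apply to $v_i$. By the two definitions, $\mathscr{CB}_N(A_n)$ has density $n\sum_i u_i(x)v_i(y)$, and integrating in $y$ gives (3). ∎

**Example 3.4.** Let $n=5$, $N=2$ and $x\le\frac12$. The observations with $X$-ranks $1,\dots,5$ receive the weights $\frac25,\frac25,\frac15,0,0$. For $x>\frac12$ the order is reversed. In particular, $N$ need not divide $n$.

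## 4 Strong consistency

Formula (3) suggests three replacements: $V_i(y)$ by the indicator $\mathbf 1\{Y_i\le y\}$, this indicator by its conditional mean $\kappa_A(X_i,y)$, and $X_i$ by $x$. The proof checks that each one has a vanishing effect.

**Theorem 4.1.** *Consider independent observations from a continuous bivariate distribution function with copula $A$. Let $s\in(0,1)$ and $N=N(n):=\lfloor n^s\rfloor$. Then, almost surely,*

$$\lim_{n\to\infty}D_1(\mathscr{CB}_{N(n)}(A_n),A)=0.$$

*Proof.* Since $N\to\infty$, the Glivenko–Cantelli theorem gives $\delta_n\to0$ almost surely. Write $\kappa:=\kappa_A$, and for bounded measurable $h$ on $[0,1]^2$ put $T_nh(x,y):=\sum_i u_i(x)h(X_i,y)$. By (3),

$$\kappa_n-\kappa=a_n+b_n+(T_n\kappa-\kappa),$$

where

$$\begin{aligned}
a_n(x,y)&:=\sum_{i=1}^n u_i(x)\big(V_i(y)-\mathbf 1\{Y_i\le y\}\big),\\
b_n(x,y)&:=\sum_{i=1}^n u_i(x)\big(\mathbf 1\{Y_i\le y\}-\kappa(X_i,y)\big).
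\end{aligned}$$

Fix $\varepsilon>0$.

*Step 1 (rounding).* By Lemma 3.3, $V_i$ is the distribution function of a probability measure concentrated on $[Y_i-\delta_n,Y_i+\delta_n]$. It therefore equals $\mathbf 1\{Y_i\le y\}$ outside this interval. Since $\int u_i=\frac1n$, we get $\|a_n\|\le2\delta_n$.

*Step 2 (noise).* Fix $(x,y)$ and condition on $X_1,\dots,X_n$. The indicators $\mathbf 1\{Y_i\le y\}$ are then independent with means $\kappa(X_i,y)$. The weights are constants, and $\sum_i u_i(x)^2\le N/n\le n^{s-1}$ by (2). Applying (1) and taking expectations gives

$$\mathbf P(|b_n(x,y)|\ge\varepsilon)\le2\exp(-2\varepsilon^2n^{1-s}).$$

Let $L_n$ be the area of the set $\{(x,y):|b_n(x,y)|\ge\varepsilon\}$. By Fubini's theorem $\mathbf E\sum_nL_n<\infty$, so $L_n\to0$ almost surely. Since $|b_n|\le1$, we have $\|b_n\|\le\varepsilon+L_n$.

*Step 3 (bias).* Choose a continuous function $g$ on $[0,1]^2$ with $\|\kappa-g\|\le\varepsilon$. By (2), $T_ng(x,y)$ is a convex combination of values $g(X_i,y)$ with $|X_i-x|\le\delta_n$. Uniform continuity of $g$ thus gives $\|T_ng-g\|\to0$ almost surely. Using $\int u_i=\frac1n$ again, and the strong law of large numbers for the uniformly distributed $X_i$, we also have almost surely

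$$\|T_n\kappa-T_ng\|\le\frac1n\sum_{i=1}^n\int|\kappa(X_i,y)-g(X_i,y)|\,dy\ \longrightarrow\ \|\kappa-g\|.$$

By the triangle inequality, $\limsup_n\|T_n\kappa-\kappa\|\le2\varepsilon$ almost surely.

Together, the three steps give $\limsup_n\|\kappa_n-\kappa\|\le3\varepsilon$ almost surely. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. ∎

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, almost surely*

$$\lim_{n\to\infty}\zeta_1(\mathscr{CB}_{N(n)}(A_n))=\zeta_1(A).$$

*Proof.* The triangle inequality gives $|\zeta_1(B)-\zeta_1(A)|\le3D_1(B,A)$ for every copula $B$. Now apply Theorem 4.1. ∎

For $s<\frac12$ these are Theorems 4.9 and 4.10 of [2]. Exchanging the coordinates shows that the estimator of the asymmetry $\zeta_1(A)-\zeta_1(A^t)$, where $A^t(x,y)=A(y,x)$, is strongly consistent too.

**Remark 4.3.** In the earlier proofs the sampling error, including the error caused by ranking, is multiplied by $N$, so a rate is required for it. Here ranking and aggregation only move each observation by at most $\delta_n$ in each coordinate, and it is enough that $\delta_n\to0$.

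## 5 Admissible resolutions

Only Step 2 used more about the resolution than $N\to\infty$. To sharpen that step we take a union bound over sign patterns, as in the usual proof of the Bretagnolle–Huber–Carol inequality [14, Appendix A.6].

**Theorem 5.1.** *For a deterministic sequence $N=N(n)$ of positive integers the following are equivalent:*

*(i) $N\to\infty$ and $N/n\to0$.*

*(ii) For every copula $A$, $D_1(\mathscr{CB}_N(A_n),A)\to0$ almost surely.*

*(iii) For every copula $A$, $\zeta_1(\mathscr{CB}_N(A_n))\to\zeta_1(A)$ almost surely.*

*Proof.* Assume (i), and fix $\varepsilon>0$ and $y$. Since $b_n(\cdot,y)$ is constant on each cell,

$$\beta_n(y):=\int|b_n(x,y)|\,dx=\max_\sigma\int\sigma(x)\,b_n(x,y)\,dx,$$

where $\sigma$ ranges over the $2^N$ functions that are constantly $1$ or constantly $-1$ on each cell. For fixed $\sigma$ the last integral equals $\sum_ic_i(\mathbf 1\{Y_i\le y\}-\kappa(X_i,y))$, with $c_i=\int\sigma u_i$ and $|c_i|\le\frac1n$. Conditioning on $X_1,\dots,X_n$ and applying (1) to each $\sigma$ gives

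$$\mathbf P(\beta_n(y)\ge\varepsilon)\le2^{N+1}e^{-2\varepsilon^2n}.$$

This bound is summable because $N/n\to0$. As in Step 2, $L_n':=\lambda(\{y:\beta_n(y)\ge\varepsilon\})$ tends to $0$ almost surely, and $\|b_n\|\le\varepsilon+L_n'$. Steps 1 and 3 are unchanged, so (ii) holds. As in Theorem 4.2, (ii) implies (iii).

Now assume (iii). Lemma 3.3 gives $\kappa_n(x,y)\le\min(1,Ny)$, and hence

$$\min(\kappa_n(x,y),y)\ge\kappa_n(x,y)\max(y,\tfrac1N).$$

Using $|p-y|=p+y-2\min(p,y)$ and $\int\kappa_n(x,y)\,dx=y$, we obtain

$$\zeta_1(\mathscr{CB}_N(A_n))=3\iint|\kappa_n(x,y)-y|\,dx\,dy\le6\int y\big(1-\max(y,\tfrac1N)\big)\,dy=1-\frac1{N^3}.$$

The copula $M(x,y)=\min(x,y)$ has $\kappa_M(x,y)=\mathbf 1\{x\le y\}$ and $\zeta_1(M)=1$. So (iii) for $A=M$ forces $N\to\infty$.

Finally, suppose that $N/n\not\to0$. Then there is an integer $m$ such that, for infinitely many $n$,

$$\frac nN+2\le m\qquad\text{and}\qquad m\Big(\frac1n+\frac2N\Big)\le\frac12.$$

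Fix such an $n$ and any $x$. At most $m$ of the weights $u_i(x)$ are nonzero, and each $v_i$ vanishes outside an interval of length at most $\frac1n+\frac2N$. Removing the corresponding intervals from $(0,1]$ leaves at most $m+1$ intervals, of total length at least $\frac12$. By (3), $\kappa_n(x,\cdot)$ is constant on each of them, and therefore on some interval of length $\ell:=\frac1{2(m+1)}$. It follows that $\int|\kappa_n(x,y)-y|\,dy\ge\ell^2/4$. Thus $\zeta_1(\mathscr{CB}_N(A_n))\ge3\ell^2/4$ for infinitely many $n$. Since $\zeta_1(\Pi)=0$, this contradicts (iii) for $A=\Pi$. ∎
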